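# Perfect Adaptation in Link Selection with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a scheduler can adapt to changes in its environment without losing anything in steady state. A controller chooses one action per slot, observes only the resulting reward vector, and maximizes a concave (possibly nonsmooth) utility of the time-average reward. Call a policy *perfectly adaptive* if its utility gap on every stationary window of $T$ slots is at most $g(T)$, where $g(T)\to0$, regardless of when the window starts and what preceded it. When state probabilities are bounded away from zero, we prove that such a policy exists if and only if optimal allocations can be chosen with a common support and uniformly positive weights. The condition is the same for bandit and full feedback. Whenever it holds, one policy achieves $\mathcal O(\sqrt{\log(T)/T})$ for all $T$ at once, and the logarithm cannot be removed in general. For smooth utilities with a Lipschitz optimizer the gap is $\mathcal O(1/T)$, so each change costs bounded regret, however long the horizon. We also settle the multi-channel access model of Wijewardena, Neely and Luo with unrestricted success probabilities. There, perfect adaptation is possible exactly when there is one channel and the utility vanishes whenever a relevant user is starved.

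## I. Introduction

Suppose $n$ users share $m$ unreliable channels in slotted time. In every slot a controller selects a matching of users to channels. A transmission of user $i$ on channel $j$ succeeds with an unknown probability $q_{i,j}$, and only the outcomes of attempted transmissions are observed. Let $X(t)\in\{0,1\}^n$ record the users that succeed in slot $t$. Performance is a concave utility $\phi$ of the time average of $X(t)$.

The probabilities may change without notice. Suppose they equal $q$ on a window $I=\{T_0,\dots,T_0+T-1\}$. Let $\bar X_I$ be the average of $X(t)$ over $I$, and let $\phi^{\rm opt}(q)$ be the best utility achievable when $q$ is known. Wijewardena, Neely and Luo [1] pose the goal

$$\phi^{\rm opt}(q)-\phi\big(\mathbb E\{\bar X_I\}\big)\le g(T),\qquad \lim_{T\to\infty}g(T)=0, \tag{1}$$

for every $T_0$ and every behavior of the channels outside $I$.

Their general algorithms are tuned to a design length $T'$, and the guarantee on longer windows stays at $\mathcal O(\sqrt{\log(T')/T'})$. A large $T'$ makes adaptation slow, while a small $T'$ leaves an error floor. This looks like an unavoidable price. However, [1] also contains one exception. With one channel and $\phi(x)=\min_i x_i$, serving a random user until it succeeds is asymptotically optimal, and the mechanism recovers from any change with no tuning.

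We call a single policy that satisfies (1) for all $T$ *perfectly adaptive*. This paper determines when such a policy exists and how fast it can converge.

### A. Utility functions

The answer depends on how strongly $\phi$ insists on fairness. Take one channel, at least two users, and unrestricted probabilities. Perfect adaptation is possible for the minimum and for the $\alpha$-fair means [2]

$$\phi_\alpha(x)=\Big(\frac1n\sum_{i=1}^n x_i^{1-\alpha}\Big)^{1/(1-\alpha)},\qquad \alpha>1 .$$

It is impossible for $\sum_i\log(1+\beta x_i)$. If the probabilities are known to lie in $[\varepsilon,1-\varepsilon]$, the last utility has a sharp threshold in $\beta$. Above it the gap is $\mathcal O(1/T)$, and at or below it every policy has an error floor (Section VII-D).

### B. Related work

Agrawal and Devanur [3] treat stationary bandits with concave rewards. In a closely related stationary model, Berthet and Perchet [4] obtain $\mathcal O(\log^2(T)/T)$ for smooth, strongly concave objectives with an interior optimum. Window guarantees for utility maximization appear in [1], [5], [6], with parameters tuned to a target accuracy.

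For linear rewards with full feedback, strongly adaptive algorithms cover all window lengths, but their bounds grow with the position of the window [7], [8]. With bandit feedback even this is impossible [7], and a related trade-off appears in [9]. Table I compares the guarantees. To our knowledge, no earlier work characterizes the problems for which a single policy satisfies (1).

**Table I. Order of the gap achieved by a single policy.**

| Work | Feedback | Utility | Windows | Gap |
|---|---|---|---|---|
| [3] | Bandit | Lipschitz | $T_0=1$ | $\sqrt{\log(T)/T}$ |
| [4] | Bandit | Smooth, strongly concave, interior optimum | $T_0=1$ | $\log^2(T)/T$ |
| [1] | Bandit | Lipschitz | $T\ge T'$ | $\sqrt{\log(T')/T'}$ |
| [8] | Full | Linear | All | $\sqrt{\log(T_0+T)/T}$ |
| **Theorems 1, 2** | Bandit | Lipschitz, whenever (1) is attainable | All | $\sqrt{\log(T)/T}$ |
| **Theorem 4** | Bandit | Smooth, Lipschitz interior optimum | All | $1/T$ |

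Several ingredients have precedents. Checking a long-run estimate against shorter ones is Lepski's idea [10]. Steering cumulative allocations toward an estimated target is standard in stationary response-adaptive designs [11]. Our overflow recursion resembles that of Derrida and Retaux [12], and the differences used in Section V come from multilevel Monte Carlo [13].

The first converse follows the classical proof that minimal dynamical systems are uniformly recurrent [14]. Its conclusion parallels the boundedness condition for Bernoulli factories [15], except that no continuity of the optimizer is needed. The stopping rule in Section VII-C is a known factory for powers of a probability [16].

### C. Our Contributions

1. **Exact characterization:** Theorem 1 gives a necessary and sufficient condition for perfect adaptation, for any finite action set and any Lipschitz concave utility. Theorem 2 does the same for the model of [1] with no restriction on $q$.
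2. **Optimal rate:** In both settings, a problem that admits any vanishing $g$ admits $g(T)=\mathcal O(\sqrt{\log(T)/T})$. Theorem 5 shows that this order cannot be improved in general, even with full feedback.
3. **Bounded regret per change:** Theorem 4 gives an $\mathcal O(1/T)$ gap on all windows for smooth problems with a Lipschitz optimizer.
4. **Special cases:** An estimation-free retry rule achieves $\mathcal O(1/T)$ for every $\phi_\alpha$ (Theorem 6).

### D. Notation

We write $\Delta^{\mathcal K}$ for the probability vectors on a finite set $\mathcal K$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm, $\min v$ the smallest entry of $v$, and $\odot$ the entrywise product. Logarithms are natural. Constants written as $C$ or hidden in $\mathcal O(\cdot)$ never depend on the window, the earlier history, or $q$.

### E. Assumptions

**A1.** The function $\phi:[0,1]^n\to\mathbb R$ is concave, and $|\phi(x)-\phi(y)|\le L\|x-y\|_\infty$ for some $L>0$.

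**A2** (used only for Theorem 2). The function $\phi$ is entrywise nondecreasing and nonconstant, and is normalized so that $\phi(0)=0$.

## II. Problem Setup

Let $\mathcal A$ be a finite set of actions, $\Omega$ a finite set of states, and $x:\mathcal A\times\Omega\to[0,1]^n$ a reward map. The states $S(1),S(2),\dots$ are independent. Their laws are unknown, may vary with time, and may be point masses.

In slot $t$ the controller chooses $Y(t)\in\mathcal A$ from past observations and private randomness, and it receives $X(t)=x(Y(t),S(t))$. Under *bandit feedback* it then observes $X(t)$. Under *full feedback* it observes $S(t)$.

The model of [1], which we call the *MAC model*, is a special case. There $\Omega=\{0,1\}^{n\times m}$, the actions are matchings, and the laws are product measures given by matrices $q\in[0,1]^{n\times m}$.

### A. Deterministic Problem

For a law $q$ and an *allocation* $p\in\Delta^{\mathcal A}$, define

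$$\mu_q(p)=\sum_a p_a\,\mathbb E_q\{x(a,S)\},\qquad \phi^{\rm opt}(q)=\max_{p}\phi(\mu_q(p)).$$

A *$q$-window* is an interval of slots on which the law is $q$. Fix a known nonempty family $\Theta$ of laws. A policy has *profile* $g$ on $\Theta$ if the inequality in (1) holds on every $q$-window with $q\in\Theta$, whatever the laws outside the window. It is perfectly adaptive if it has a profile that tends to zero.

Cutting a window into pieces of length $T'$ and using concavity bounds its gap by $g(T')+LT'/T$. Hence every profile of a policy that is not perfectly adaptive has an error floor: $\inf_T g(T)>0$.

### B. Main Results

Our first algorithm satisfies

$$\phi^{\rm opt}(q)-\mathbb E\{\phi(\bar X_I)\}\le C\sqrt{\log(2T)/T} \tag{2}$$

on every $q$-window with $q\in\Theta$. This implies (1) by Jensen's inequality. All of our upper bounds also hold conditionally on the history before $I$.

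**Theorem 1.** *Assume A1, and suppose $q(\omega)\ge\kappa>0$ for all $q\in\Theta$ and $\omega\in\Omega$. The following are equivalent.*

*(a) Some full-feedback policy is perfectly adaptive on $\Theta$.*

*(b) There are $\mathcal K\subseteq\mathcal A$ and $c>0$ such that every $q\in\Theta$ has an optimal allocation $p^*(q)$ that is at least $c$ on $\mathcal K$ and zero elsewhere.*

*(c) Some bandit-feedback policy satisfies (2).*

*Under (b), the constant in (2) depends only on $n$, $L$ and $c$.*

The optimizer in (b) need not be unique or continuous in $q$. For linear $\phi$, condition (b) says that one action is optimal for all $q$, so there is nothing to learn. Nontrivial perfect adaptation is therefore specific to nonlinear utilities of time averages.

The MAC model also allows probabilities at or near zero. Call user $i$ *relevant* if $\phi^{\rm opt}(q)$ depends on row $i$ of $q$. Call it *essential* if $\phi(x)=0$ whenever $x_i=0$.

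**Theorem 2.** *Consider the MAC model with bandit feedback and $\Theta=[0,1]^{n\times m}$, under A1 and A2. A perfectly adaptive policy exists if and only if $m=1$ and every relevant user is essential. In that case some policy satisfies (2).*

## III. Intuition Behind Algorithms

A policy that reacts to real changes within a bounded time must also react to unlucky stretches of data that imitate a change. Such false alarms occur at a positive rate. Thus every action that the policy keeps in reserve is played with positive frequency under every $q$. This causes an error floor unless an optimal allocation uses that action anyway, which explains condition (b).

Under (b), a false alarm need not cause a lasting loss. The utility depends on a time average, so overusing an action can be offset by underusing it later. We record the misallocation as a *debt* and repay it.

The difficulty is that debts may be left over from a different environment, and repaying those corrupts the current window. We therefore repay on dyadic time scales. Over $2^k$ time units, scale $k$ may repay only $\mathcal O(2^{k/2})$, and it passes any excess to scale $k+1$. Old debts then disturb a window of length $T$ by only $\mathcal O(\sqrt T)$. The main work is to show that this small capacity still clears the new debts.

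## IV. Veto-and-Repay Algorithm

The algorithm uses a subset $\mathcal K$ of the actions. It groups slots into *frames* of $W$ slots, numbered $\tau=1,2,\dots$. A fixed fraction $w\in(0,1)$ of each frame goes to a subroutine called the *probe*, which collects statistics. In the other slots of frame $\tau$, actions are drawn independently from a vector $u(\tau)\in\Delta^{\mathcal K}$.

A *block of level* $k\ge0$ is a set of frames $\{(i-1)2^k+1,\dots,i2^k\}$. The halves of a block $B$ are denoted $B'$ and $B''$. For $2^k<\tau$, let $B_k(\tau)$ be the last level-$k$ block completed before frame $\tau$. We write $\mathbb E_B$ for expectation conditioned on the history before $B$. Given parameters $A,\lambda>0$, define

$$\rho_k=A\sqrt{(k+4)2^{-k}},\qquad \sigma_k=12\lambda\,2^{-k/2}.$$

Note that $\rho_{k+1}\le0.8\rho_k$.

### A. REPAY function

At the end of each block $B$, this function receives a debt $d_B\in\mathbb R^{\mathcal K}$ whose entries sum to zero, and a flag $o_B\in\{0,1\}$ that permits repayment. Blocks that end together are processed in increasing order of level. For $B$ of level $k$, it computes

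$$D_B=d_B+R_{B'}+R_{B''},\qquad y_B=o_B\min\Big\{1,\frac{3\lambda2^{k/2}}{\|D_B\|}\Big\}D_B,\qquad R_B=D_B-y_B .$$

The terms $R_{B'},R_{B''}$ are zero when $k=0$, and $y_B=0$ when $D_B=0$. The amount $y_B$ is repaid evenly over the next level-$k$ block, so the correction applied in frame $\tau$ is

$$b(\tau)=\sum_{k:\,2^k<\tau}2^{-k}\,y_{B_k(\tau)} .$$

### B. The Algorithm

Let $z(q)\in[0,1]^n$ be the long-run reward per slot of the probe under $q$. Holding $u(\tau)=v$ fixed would produce the gap

$$G_q(v)=\phi^{\rm opt}(q)-\phi\big(wz(q)+(1-w)\mu_q(v)\big).$$

This function is convex, $L$-Lipschitz, and at most $L$. From its observations in each block $B$, the probe forms an estimate $\hat G_B$ of this function and a *proposal* $f_B\in\Delta^{\mathcal K}$ with $\hat G_B(f_B)=0$.

> **Algorithm 1: Veto-and-Repay** (with $\lambda=64$). In each frame $\tau$:
>
> 1. Let $v_k(\tau)$ be uniform for all $k$ with $2^k\ge\tau$. For the remaining $k$, in decreasing order and with $B=B_k(\tau)$, set $v_k(\tau)=v_{k+1}(\tau)$ if $\hat G_B(v_{k+1}(\tau))\le\rho_k$. Otherwise level $k$ *vetoes* and sets $v_k(\tau)=f_B$. Put $\delta_k(\tau)=v_{k+1}(\tau)-v_k(\tau)$.
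> 2. For each block $B$ that ended with frame $\tau-1$, of level $k$ say, call REPAY. Use $o_B=1$ if and only if $\min v_k(\tau)\ge\sigma_k$. Use $d_B=\sum_{\tau'\in B}\delta_{k/2}(\tau')$ for even $k$, and $d_B=0$ for odd $k$.
> 3. Run the probe, and use $u(\tau)=v_0(\tau)+b(\tau)$ in the other slots.

Each $v_k$ is constant on level-$k$ blocks. On average at most two blocks end per frame, and only $\mathcal O(\log\tau)$ levels are active.

A level-$k$ block is *alert* if $\max_v\hat G_B(v)>\rho_k$. Only alert blocks can cause vetoes. In a $q$-window, the block is *bad* if $\max_v|\hat G_B(v)-G_q(v)|>\rho_k/10$.

The probe is *admissible* if C1 always holds and, for each $q\in\Theta$, there is an integer $k_q\ge40$ such that C2–C5 hold inside every $q$-window. Probabilities are conditioned on the history before the block or frames concerned.

- **C1.** Every alert level-$k$ block has $\min f_B\ge\sigma_k$.
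- **C2.** A level-$k$ block is bad with probability at most $2^{-k}$.
- **C3.** If $k\ge k_q$, the vector $v$ is uniform or a proposal, and $G_q(v)\le2\rho_k$, then $\min v\ge\sigma_k$.
- **C4.** If $k\le k_q/2$, a level-$k$ block is alert with probability at most $2^{-k_q}$.
- **C5.** The average probe reward over $N$ consecutive frames has expected $\ell_\infty$ distance at most $C_0/\sqrt N$ from $z(q)$.

**Theorem 3.** *With an admissible probe, Algorithm 1 satisfies (2). The constant depends only on $n,L,A,W,C_0$, and in particular not on $k_q$.*

### C. Preliminary Lemmas

Suppose $M$ counts successive events whose conditional probabilities are bounded by constants with sum at most one. Iterated conditioning gives

$$\mathbb E\{e^{sM}\}\le\exp(e^s-1)\le e^{2s},\qquad s\in[0,1]. \tag{3}$$

The next two lemmas concern REPAY with arbitrary inputs. For a level-$k$ block, put

$$r_B=\frac{\|R_B\|}{\lambda2^{k/2}},\qquad \xi_B=\frac{\|d_B\|}{\lambda2^{k/2}}+3(1-o_B).$$

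Call $B$ *light* if $\mathbb E_B\{e^{r_B}\}\le2$ almost surely.

**Lemma 1.** *If $\mathbb E_B\{e^{4\xi_B}\}\le e^4$ and the halves of $B$ (if any) are light, then $B$ is light.*

*Proof.* Since $\|R_B\|=[\|D_B\|-3o_B\lambda2^{k/2}]_+$, we have

$$r_B\le\Big[\frac{r_{B'}+r_{B''}}{\sqrt2}+\xi_B-3\Big]_+ .$$

Conditioning at the start of $B''$ gives $\mathbb E_B\{e^{r_{B'}+r_{B''}}\}\le4$. Apply Hölder's inequality with the conjugate exponents $\sqrt2$ and $2+\sqrt2<4$. This yields $\mathbb E_B\{e^{r_B}\}\le1+e^{-3}\cdot4^{1/\sqrt2}\cdot e<2$. ∎

**Lemma 2.** *Let $J$ be an interval of $N$ frames in which every block is light. Then the root mean square of $\big\|\sum_{\tau\in J}b(\tau)-\sum_{B\subseteq J}d_B\big\|$ is at most $63\lambda\sqrt N$.*

*Proof.* We use $\sum_{2^k\le N}2^{k/2}\le3.5\sqrt N$ and $\sum_{2^k>N}N2^{-k/2}\le3.5\sqrt N$.

Since $d_B-y_B=R_B-R_{B'}-R_{B''}$, the sum $\sum_{B\subseteq J}(d_B-y_B)$ equals the sum of $R_B$ over the maximal blocks in $J$. There are at most two maximal blocks per level, and lightness gives $\mathbb E\{r_B^2\}\le2$. By Minkowski's inequality, this sum has root mean square at most $10\lambda\sqrt N$.

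Next consider $\sum_{\tau\in J}b(\tau)-\sum_{B\subseteq J}y_B$. Let $B^+$ be the block that follows $B$ on the same level. The coefficient of $y_B$ lies in $[-1,1]$, and it is zero unless $B\cup B^+$ meets both $J$ and its complement. At most four blocks per level do so. A level with $2^k\le N$ therefore contributes at most $12\lambda2^{k/2}$.

A level with $2^k>N$ has no block inside $J$ and contributes at most $3\lambda N2^{-k/2}$. The total over all levels is at most $53\lambda\sqrt N$. ∎

### D. Analysis of the Algorithm

**Lemma 3.** *The vector $u(\tau)$ always belongs to $\Delta^{\mathcal K}$.*

*Proof.* The entries of $b(\tau)$ sum to zero. If $b(\tau)\ne0$, let $k$ be the least level with $o_{B_k(\tau)}=1$. Then

$$\|b(\tau)\|\le\sum_{j\ge k}3\lambda2^{-j/2}\le\sigma_k\le\min v_k(\tau).$$

The vector $v_0(\tau)$ is either $v_k(\tau)$ or the proposal of an alert block of level below $k$. Using C1 in the second case, we get $\min v_0(\tau)\ge\sigma_k$. ∎

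Now fix a $q$-window, and let $J$ be the set of frames contained in it. Step 1 ensures $\hat G_{B_k(\tau)}(v_k(\tau))\le\rho_k$. For blocks inside $J$, it follows that

$$B_k(\tau)\text{ is not bad}\ \Longrightarrow\ G_q(v_k(\tau))\le1.1\rho_k, \tag{4}$$

$$\text{neither }B_k(\tau)\text{ nor }B_{k+1}(\tau)\text{ is bad}\ \Longrightarrow\ \delta_k(\tau)=0. \tag{5}$$

The second implication uses $1.1\rho_{k+1}+0.1\rho_k<\rho_k$. Also, $\|\delta_k(\tau)\|\le2$ always.

**Lemma 4.** *Every block $B\subseteq J$ is light.*

*Proof.* We use induction on the level $k$ of $B$.

**Case 1: $k<k_q$.** For $j\le k/2$, let $M_j$ count the alert level-$j$ blocks in $B$. At most $2^j(1+M_j)$ frames of $B$ have $\delta_j\ne0$. The norm $\|R_B\|$ is at most the total norm of the debts of $B$ and its sub-blocks. Hence

$$r_B\le\sum_{j\le k/2}2^{j-k/2-1}\cdot\frac{1+M_j}{16}.$$

The weights $2^{j-k/2-1}$ sum to at most one. By C4, inequality (3) applies to each $M_j$. Convexity of the exponential gives $\mathbb E_B\{e^{r_B}\}\le e^{3/16}<2$.

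**Case 2: $k\ge k_q$.** By (4) and C3, the flag $o_B$ is zero only if $B$ is bad. Thus C2 gives

$$\mathbb E_B\{e^{24(1-o_B)}\}\le1+e^{24}2^{-40}\le2 .$$

Suppose $k=2j$. Let $M$ and $M'$ count the bad blocks of levels $j$ and $j+1$ in $B$. By C2, inequality (3) applies to both. After the first $2^{j+1}$ frames of $B$, the blocks $B_j(\tau)$ and $B_{j+1}(\tau)$ lie in $B$. So (5) gives $\|d_B\|\le2^{j+1}(2+M+2M')$. By Cauchy–Schwarz,

$$\mathbb E_B\Big\{\exp\Big(\frac{8\|d_B\|}{\lambda2^{k/2}}\Big)\Big\}\le e^{1/2}\,\mathbb E_B\{e^{M/2}\}^{1/2}\,\mathbb E_B\{e^{M'}\}^{1/2}\le e^2 .$$

This bound is trivial for odd $k$. Another application of Cauchy–Schwarz gives $\mathbb E_B\{e^{4\xi_B}\}\le\sqrt2\,e\le e^4$, and Lemma 1 applies. ∎

*Proof of Theorem 3.* Windows with $T<4W$ are covered by enlarging $C$. Otherwise $N=|J|\ge T/(2W)$.

If $\tau$ is the $i$-th frame of $J$, put $k(\tau)=\max\{0,\lfloor\log_2 i\rfloor-1\}$. Then $2^{k(\tau)}>i/4$. For $i\ge2$, all blocks $B_k(\tau)$ with $k\le k(\tau)$ lie in $J$. By (4), C2 and $G_q\le L$,

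$$\sum_{\tau\in J}\mathbb E\{G_q(v_{k(\tau)}(\tau))\}\le\sum_{\tau\in J}\big(1.1\rho_{k(\tau)}+L2^{-k(\tau)}\big)=\mathcal O\big(\sqrt{N\log 2N}\big). \tag{6}$$

We now show that repayment cancels the vetoes of the lower levels. Let $J_j$ be the union of the level-$2j$ blocks in $J$. Compare the two sums

$$\sum_{\tau\in J}\big(v_{k(\tau)}(\tau)-v_0(\tau)\big)=\sum_{\tau\in J}\ \sum_{j<k(\tau)}\delta_j(\tau),\qquad \sum_{B\subseteq J}d_B=\sum_j\sum_{\tau\in J_j}\delta_j(\tau).$$

A term that appears only in the second sum has $4^j\le N$ and $i<2^{j+2}$. These terms have total norm at most $16\sqrt N$.

A term that appears only in the first sum has $\tau\in J\setminus J_j$. By (5) and C2, it satisfies $\mathbb E\{\|\delta_j(\tau)\|\}\le3\cdot2^{-j}$. Since $|J\setminus J_j|\le\min\{N,2\cdot4^j\}$, these terms have total expected norm at most $18\sqrt N$.

Together with Lemmas 2 and 4, this shows

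$$\mathbb E\Big\{\Big\|\sum_{\tau\in J}\big(u(\tau)-v_{k(\tau)}(\tau)\big)\Big\|\Big\}=\mathcal O(\sqrt N). \tag{7}$$

Let $\bar u$ be the average of $u(\tau)$ over $J$. Since $G_q$ is convex and Lipschitz, (6) and (7) give $\mathbb E\{G_q(\bar u)\}\le C\sqrt{\log(2N)/N}$.

Finally, in the slots not used by the probe, the vectors $X(t)-\mu_q(u(\tau))$ are bounded martingale differences. At most $2W$ slots of the window lie outside $J$. With C5, this shows that $\bar X_I$ is within expected distance $\mathcal O(1/\sqrt N)$ of $wz(q)+(1-w)\mu_q(\bar u)$. Assumption A1 now yields (2). ∎

### E. The Uniform Probe

*Proof that (b) implies (c) in Theorem 1.* Let $K=|\mathcal K|\le1/c$ and $W=\lceil2/c\rceil$. The probe plays each action of $\mathcal K$ once per frame. Thus $w=K/W\le1/2$, and C5 holds with $C_0=\sqrt n$. Define

$$p(v)=\tfrac1W\mathbf 1+(1-w)v,\qquad \mathcal V=\{v\in\Delta^{\mathcal K}:\min v\ge c/2\}.$$

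By (b), $p^*(q)=p(v^*)$ for some $v^*\in\mathcal V$. Hence $G_q=\max_{\mathcal V}F_q-F_q$, where $F_q(v)=\phi(\mu_q(p(v)))$.

Identify $\mu_q$ with the table of mean rewards of the actions in $\mathcal K$. Let $\hat\mu_B$ be the empirical table from the probes in $B$, and define $\hat F_B$ by substituting it for $\mu_q$. Let $f_B$ maximize $\hat F_B$ over $\mathcal V$, and set $\hat G_B=\hat F_B(f_B)-\hat F_B$.

Then $|\hat G_B-G_q|\le2L\|\hat\mu_B-\mu_q\|_\infty$. By Hoeffding's inequality, a level-$k$ block is bad with probability at most $2nK\exp(-A^2(k+4)/(200L^2))$. This gives C2 for large $A$.

Choose $k_0\ge40$ with $\sigma_{k_0}\le c/2$, and set $k_q=k_0$. Enlarge $A$ so that $\rho_{k_0}\ge L$. No block of level at most $k_0$ is then alert. All proposals and the uniform vector lie in $\mathcal V$. So C1, C3 and C4 hold, and Theorem 3 applies. ∎

## V. Multilevel Repay Algorithm

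When the optimizer is regular, vetoes are unnecessary and the rate improves. Assume (b), and suppose $p^*(q)$ is a Lipschitz function of the table $\mu_q$ on $\Theta$. Extending coordinatewise and projecting onto $\mathcal V$ gives a Lipschitz map $f$ from all tables to $\mathcal V$ such that $p(f(\mu_q))=p^*(q)$ for $q\in\Theta$.

> **Algorithm 2: Multilevel Repay** (parameters $\lambda$ and $k_0$). Use the uniform probe.
>
> 1. Set $v(\tau)=f(\hat\mu_{B_{k_0}(\tau)})$, or the uniform vector if $\tau\le2^{k_0}$.
> 2. Run REPAY with all flags equal to one. For a block of level $k>k_0$, use $d_B=2^k\big[f(\hat\mu_B)-\tfrac12f(\hat\mu_{B'})-\tfrac12f(\hat\mu_{B''})\big]$. For other blocks use $d_B=0$.
> 3. Use $u(\tau)=v(\tau)+b(\tau)$.

**Theorem 4.** *For suitable constants $\lambda$ and $k_0$, Algorithm 2 satisfies*

$$\mathbb E\big\{\|\bar X_I-\mu_q(p^*(q))\|^2\big\}\le C/T$$

*on every $q$-window with $q\in\Theta$. If $\phi$ has a Lipschitz gradient, then also*

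$$\phi^{\rm opt}(q)-\mathbb E\{\phi(\bar X_I)\}\le C/T .$$

Define the regret of a stationary stretch as its length times its gap. In the smooth case, the total regret is then at most $C$ times the number of stretches, whatever their lengths.

*Proof.* Put $v^*=f(\mu_q)$ and $e_B=2^k(f(\hat\mu_B)-v^*)$. Then $d_B=e_B-e_{B'}-e_{B''}$ for $k>k_0$.

Inside the window, Hoeffding's inequality shows that $2^{-k/2}\|e_B\|$ has sub-Gaussian tails, uniformly in $k$, $q$ and the history before $B$. Hence there is a $\lambda$, independent of $k_0$, with $\mathbb E_B\{e^{4\xi_B}\}\le e^4$ for all these blocks. They are all light by Lemma 1. Now choose $k_0$ with $\sigma_{k_0}\le c/2$. Then $\|b(\tau)\|\le c/2$ always, so $u(\tau)\in\Delta^{\mathcal K}$.

Define $J$ and $N$ as before. Let $\mathcal L$ be the level-$k_0$ blocks in $J$, and $\mathcal M$ the maximal blocks in $J$ of level at least $k_0$. Telescoping and Step 1 give, respectively,

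$$\sum_{B\subseteq J}d_B=\sum_{B\in\mathcal M}e_B-\sum_{B\in\mathcal L}e_B,\qquad \sum_{\tau\in J}(v(\tau)-v^*)=\sum_{B\in\mathcal L}e_B+\mathcal O(2^{k_0}).$$

The set $\mathcal M$ has at most two blocks per level, so $\sum_{\mathcal M}e_B$ has root mean square $\mathcal O(\sqrt N)$. By Lemma 2, so does $\sum_{\tau\in J}(u(\tau)-v^*)$. Adding the martingale noise of the rewards and the at most $2W$ boundary slots proves the first claim.

Let $x^*=\mu_q(p^*(q))$. Since $p^*(q)$ is optimal and positive on $\mathcal K$, the quantity $\nabla\phi(x^*)\cdot\mathbb E_q\{x(a,S)\}$ is the same for all $a\in\mathcal K$. The algorithm uses only these actions, so $\nabla\phi(x^*)\cdot(\mathbb E\{\bar X_I\}-x^*)=0$. The second claim follows by taking expectations in

$$\phi(\bar X_I)\ge\phi(x^*)+\nabla\phi(x^*)\cdot(\bar X_I-x^*)-C\|\bar X_I-x^*\|^2. \qquad ∎$$

## VI. Converse Results

Fix a full-feedback policy with profile $g$. For a finite word $s$ over $\Omega$, let $\pi(s)\in\Delta^{\mathcal A}$ be the law of the next action when the states so far are $s$. Define

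$$p_T(\pi,s,q)=\frac1T\sum_{t=0}^{T-1}\mathbb E\{\pi(sZ_1\cdots Z_t)\},$$

where $Z_1,Z_2,\dots$ are independent with law $q$. The word $s$ can be forced by using point masses before the window. Therefore

$$\phi\big(\mu_q(p_T(\pi,s,q))\big)\ge\phi^{\rm opt}(q)-g(T)\quad\text{for all }s,\ T,\text{ and }q\in\Theta. \tag{8}$$

### A. Necessity of the Support Condition

*Proof of Theorem 1, completed.* Clearly (c) implies (a). Assume (a), with profile $g\to0$.

Let $\Pi$ be the nonempty set of all maps $\pi$ that satisfy (8). It is closed under pointwise limits, because $p_T$ depends continuously on finitely many values of $\pi$. It is also closed under the shifts $\pi\mapsto\pi(s\,\cdot)$. Choose $\pi\in\Pi$ for which the set

$$\mathcal K=\{a:\pi(s)_a>0\text{ for some }s\}$$

has the fewest elements.

**Claim:** There is an integer $D$ such that, for every $a\in\mathcal K$ and every word $s$, some word $s'$ of length less than $D$ has $\pi(ss')_a\ge1/D$.

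Suppose not. Then one action $a\in\mathcal K$ fails for infinitely many $D$, as witnessed by words $s_D$. A diagonal subsequence of the shifts $\pi(s_D\,\cdot)$ converges pointwise. Its limit lies in $\Pi$ and uses only actions in $\mathcal K\setminus\{a\}$, which is a contradiction.

Under any $q\in\Theta$, a given continuation $s'$ of length less than $D$ has probability at least $\kappa^D$. So every $D$ consecutive slots contain, in expectation, at least $\kappa^D/D$ plays of each $a\in\mathcal K$.

Any limit point of $p_T(\pi,\emptyset,q)$ as $T\to\infty$ is therefore at least $c=\kappa^D/D^2$ on $\mathcal K$ and zero elsewhere. It is optimal by (8). This proves (b). ∎

### B. Necessity of the Logarithm

Take the MAC model with $n=2$, $m=1$, and

$$\phi(x)=\min\{x_1+x_2,\ 3x_1,\ 3x_2\}.$$

Both users are essential, so (2) is attainable by Theorem 2.

**Theorem 5.** *For this utility, every profile of a full-feedback policy on $\Theta=[1/4,3/4]^2$ satisfies $g(T)>\frac1{100}\sqrt{\log(T)/T}$ for infinitely many $T$.*

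*Proof.* Write $q^\theta=(\frac12+\theta,\frac12)$, and let $u$ be the share of slots given to user 1. For $0<\theta\le1/16$, direct calculation gives three facts.

1. Under $q^0$, the gap is at least $u-2/3$.
2. Under $q^{\theta}$, the only optimal share is $u=2/(3+2\theta)$.
3. Under $q^{-\theta}$, the gap is at least $\theta(u-4/11)$. Indeed the utility is at most $\frac12-\theta u$, and equality is attained at $u=1/(3-4\theta)\le4/11$.

Suppose the theorem fails. After enlarging $g$, we may assume $g(T)=\frac1{100}\sqrt{\log(T)/T}$ for all large $T$. Fix a large $T$, and define

$$\Delta=30g(T),\qquad \ell=\Big\lfloor\frac1{800\Delta^2}\Big\rfloor,\qquad Q(s)=\tfrac23+g(\ell)-p_\ell(\pi,s,q^0)_1 .$$

By (8) and Fact 1, $0\le Q(s)\le1$ for every word $s$. By Pinsker's inequality,

$$\big|p_\ell(\pi,s,q^{\pm\theta})_1-p_\ell(\pi,s,q^0)_1\big|\le\theta\sqrt{2\ell}. \tag{9}$$

Let $S^t$ be the word of the first $t$ states. First run the policy under $q^\theta$ forever, with $\theta>0$ small. By Fact 2, the long-run share of user 1 is $2/(3+2\theta)$. This is also the long-run average over $t$ of $\mathbb E\{p_\ell(\pi,S^t,q^\theta)_1\}$. By (9), for small enough $\theta$ there is a $t_0$ with

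$$\mathbb E\{\bar Q\}\le2g(\ell),\qquad\text{where }\ \bar Q=\frac1T\sum_{t=t_0}^{t_0+T-1}Q(S^t).$$

Next switch to $q^{-\Delta}$ after slot $t_0$, and write $\mathbb E'$ for the resulting expectation. By Fact 3, the share of user 1 in every later window of length $T$ is at most $4/11+1/30<0.4$. The quantity

$$\frac1T\sum_{t=t_0}^{t_0+T-1}\mathbb E'\{p_\ell(\pi,S^t,q^{-\Delta})_1\}$$

is an average of $\ell$ such shares. Since $\Delta\sqrt{2\ell}\le0.05$, inequality (9) gives $\mathbb E'\{\bar Q\}\ge2/3-0.45>1/5$.

For small $\theta$, the likelihood ratio of the second environment to the first, up to slot $t_0+T$, has second moment

$$\Big(1+\frac{(\Delta+\theta)^2}{1/4-\theta^2}\Big)^T\le e^{5T\Delta^2}=T^{0.45}.$$

Cauchy–Schwarz and $\bar Q^2\le\bar Q$ now give $1/25\le2g(\ell)\,T^{0.45}$. But $g(\ell)=\mathcal O(\log(T)/\sqrt T)$, so this fails for large $T$. ∎

## VII. Special Cases

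### A. Single Channel with Unrestricted Probabilities

We prove the positive part of Theorem 2. The uniform probe cannot be used, because optimal shares may approach zero. We probe instead with a cyclic version of the renewal mechanism of [1].

Discard the users that are not relevant, which does not change $\phi^{\rm opt}$. We may thus assume that all $n$ users are essential, and we let $\mathcal K$ consist of the $n$ actions that serve one user. Put $\eta=\phi(\mathbf 1)\in(0,L]$. By A1 and A2,

$$\eta\min x\le\phi(x)\le L\min x .$$

Let $h(q)=(\sum_i1/q_i)^{-1}$, with $h(q)=0$ if some $q_i=0$. This is the largest achievable minimum throughput, so

$$\eta h(q)\le\phi^{\rm opt}(q)\le Lh(q). \tag{10}$$

Windows with $h(q)=0$ therefore need no analysis.

Take $W=\lceil4L/\eta\rceil$ and one probe slot per frame, so that $w=1/W$. The probe serves one user until it succeeds, then moves to the next user in cyclic order. We take $z(q)=h(q)\mathbf 1$, which corresponds to the shares $h(q)/q_i$. Then $G_q=\phi^{\rm opt}(q)-F_q$, where

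$$F_q(v)=\phi\big(wh(q)\mathbf 1+(1-w)\,q\odot v\big).$$

By monotonicity, some optimal allocation never idles. Each entry of its throughput is at least $\eta h(q)/L\ge wh(q)$, so this throughput has the displayed form. Hence $\min_vG_q(v)=0$ and $0\le G_q\le Lh(q)$. Moreover,

$$G_q(v)\le\eta h(q)/2\ \Longrightarrow\ \min v\ge wh(q), \tag{11}$$

because every entry of the argument of $\phi$ is then at least $\eta h(q)/(2L)\ge2wh(q)$.

In a level-$k$ block, let $M_i$ and $U_i$ count the probe attempts and probe successes of user $i$. Put $\hat q_i=U_i/M_i$, with $0/0=0$. Set $\hat G_B=G_{\hat q}$, and let $f_B$ minimize it. With $U=\min_iU_i$, the cyclic order gives $U_i\le U+1$. Since $\sum_iM_i=2^k$, we obtain

$$h(\hat q)\le2U/2^k. \tag{12}$$

**Lemma 5.** *For large $A$, depending only on $n,L,\eta$, this probe is admissible on $(0,1]^n$.*

*Proof.* Take $A\ge8L$ large enough that $w\rho_k/L\ge\sigma_k$ for all $k$. Write $h=h(q)$.

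**C1.** An alert block has $h(\hat q)>\rho_k/L$. Apply (11) to $\hat q$ and $f_B$.

**C2.** Put $\ell=1+\log(2n4^k)$. The Bernoulli divergence of $a$ from $q_i$ is at least $(\sqrt a-\sqrt{q_i})^2$. Apply Chernoff's bound, with a union bound over users and possible numbers of attempts. With probability at least $1-2^{-k}$,

$$\big|\sqrt{U_i}-\sqrt{q_iM_i}\big|\le\sqrt\ell\quad\text{for all }i.$$

On this event, first suppose $U\le9\ell$. Then $q_iM_i\le18\ell$ for all $i$, so $h\le18\ell/2^k$. The same bound holds for $h(\hat q)$ by (12). Both $G_q$ and $G_{\hat q}$ then lie between zero and $L\min\{1,18\ell/2^k\}\le L\sqrt{18\ell/2^k}$.

Now suppose $U>9\ell$, and put $\epsilon=3\sqrt{\ell/U}<1$. The ratios $q_i/\hat q_i$ and $h/h(\hat q)$ lie in $[1-\epsilon,1+\epsilon]$. Concavity and A2 give $|F_q-F_{\hat q}|\le\epsilon F_{\hat q}$. By (10) and (12),

$$|G_q-G_{\hat q}|\le2\epsilon Lh(\hat q)\le12L\sqrt{\ell/2^k}.$$

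In both cases the error is at most $\rho_k/10$ for large $A$.

**C3.** Choose $k_0\ge40$ such that $(8enL/\eta)\sqrt k\,2^{-k/4}\le2^{-k/8}$ for all $k\ge k_0$. Enlarge $A$ so that $\rho_{k_0}\ge L$. Let $k_q$ be the least $k$ with $\rho_k\le\eta h/4$, so that $k_q>k_0$. If $k\ge k_q$ and $G_q(v)\le2\rho_k$, then (11) gives $\min v\ge wh\ge w\rho_k/L\ge\sigma_k$.

**C4.** Let $k\le k_q/2$. By (12), an alert block has $U\ge y$, where $y=2^k\rho_k/(2L)\ge8$. The weakest user has success probability at most $nh$. Chernoff's bound therefore limits the probability of an alert to $(e2^knh/y)^y$. Since $h<4\rho_{k_q-1}/\eta$,

$$\frac{e2^knh}{y}\le\frac{8enL}{\eta}\cdot\frac{\rho_{k_q-1}}{\rho_k}\le\frac{8enL}{\eta}\sqrt{k_q}\,2^{-k_q/4}\le2^{-k_q/8}.$$

The probability is thus at most $2^{-k_q}$.

**C5.** Define $U_i$ and $M_i$ over $N$ frames. The variable $E_i=U_i-q_iM_i$ is a martingale sum with $\mathbb E\{|E_i|\}\le\sqrt N$. We have $Nh=\sum_i(h/q_i)(U_i-E_i)$, and the weights $h/q_i$ sum to one. The counts $U_i$ differ by at most one, so $\mathbb E\{\max_i|U_i-Nh|\}\le1+\sqrt N$. ∎

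Theorem 3 now gives the positive part of Theorem 2.

### B. Impossibility in the Remaining MAC Models

Let $\mathcal R$ be the set of relevant users. It is nonempty, since $\phi^{\rm opt}(0)=0$ while the all-ones matrix has value at least $\phi(\mathbf 1)/n>0$. We consider only matrices whose rows outside $\mathcal R$ are zero.

Let $q[\gamma]$ have every entry in the rows of $\mathcal R$ equal to $\gamma$. Let $q[\gamma,i]$ be the same matrix with entry $(i,1)$ set to zero.

**Lemma 6.** *Suppose a perfectly adaptive bandit policy exists on $[0,1]^{n\times m}$. Then for every $i\in\mathcal R$ and $\gamma\in(0,1)$, some optimal allocation for $q[\gamma,i]$ uses link $(i,1)$ with positive probability.*

*Proof.* Suppose not, and run the policy under $q[\gamma,i]$ forever. Every limit point of its average allocation is optimal, so link $(i,1)$ has long-run frequency zero. Hence, for any $T$ and $\delta>0$, there is a window of length $T$ in which the link is used with probability less than $\delta$.

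User $i$ is relevant, and $\phi^{\rm opt}$ is monotone and invariant under permutations of the channels. So there is a matrix $q'$ with $\phi^{\rm opt}(q')>\phi^{\rm opt}(q'')$, where $q''$ is $q'$ with entry $(i,1)$ set to zero.

If the law in the window is changed to $q''$, the link is used with probability at most $\delta'=\delta\min\{\gamma,1-\gamma\}^{-nmT}$. The same bound holds under $q'$, because the feedback has the same law until the link is first used. The utility under $q'$ is then at most $\phi^{\rm opt}(q'')+L\delta'$.

Letting $\delta\to0$ gives $g(T)\ge\phi^{\rm opt}(q')-\phi^{\rm opt}(q'')$ for all $T$, a contradiction. ∎

*Proof of Theorem 2, completed.* Suppose a perfectly adaptive policy exists. We use the following observation. If $\psi$ is continuous and $\psi(0)=0<\psi(1)$, then the least $\gamma$ with $\psi(\gamma)=\psi(1)/2$ lies in $(0,1)$ and satisfies

$$\psi(\gamma')<\psi(\gamma)\quad\text{for all }\gamma'<\gamma. \tag{13}$$

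**Case 1: $m=1$, and some $i\in\mathcal R$ is not essential.** Some $x$ with $x_i=0$ has $\phi(x)>0$. So $\psi(\gamma)=\phi^{\rm opt}(q[\gamma,i])$ satisfies $\psi(1)\ge\phi(x/n)>0$. Choose $\gamma$ as in (13).

By Lemma 6, some optimal allocation spends a share $p_i>0$ on the dead link. Its throughput is then also achievable under $q[\gamma(1-p_i),i]$. This contradicts (13).

**Case 2: $m\ge2$.** Choose $\gamma$ as in (13) for $\psi(\gamma)=\phi^{\rm opt}(q[\gamma])$. In any matching that uses link $(i,1)$ we can swap channels 1 and 2. Hence $\phi^{\rm opt}(q[\gamma,i])=\psi(\gamma)$.

For each $i\in\mathcal R$, Lemma 6 gives an allocation that uses $(i,1)$ and whose throughput $x^i$ under $q[\gamma,i]$ satisfies $\phi(x^i)=\psi(\gamma)$. Under $q[\gamma]$, the same allocation gives strictly more to user $i$ and the same to the others.

Let $\bar x$ be the average of the $x^i$. Then $\phi(\bar x)\ge\psi(\gamma)$, and $\bar x$ vanishes outside $\mathcal R$. On $\mathcal R$ it lies strictly below a throughput $y$ that is achievable under $q[\gamma]$. So $\bar x\le(\gamma'/\gamma)y$ for some $\gamma'<\gamma$. This gives $\psi(\gamma')\ge\psi(\gamma)$, contradicting (13). ∎

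### C. Single Channel with α-Fair Utility

Fix $\alpha\in(1,\infty]$, with $\phi_\infty(x)=\min_ix_i$. The utility $\phi_\alpha$ satisfies A1 and A2 with $L=n^{1/(\alpha-1)}$, and all users are essential. Consider the following rule.

- Visit the users in cyclic order, serving the current user in every slot.
- End the visit after a success.
- After the $k$-th failure of a visit, end it with probability $1/(\alpha k)$.

**Theorem 6.** *This rule has profile $g(T)=3L/T$ on $[0,1]^n$.*

*Proof.* By (10) we may assume $h=h(q)>0$. By the binomial series, a visit to user $i$ has mean length

$$\ell_i=\sum_{k\ge0}(1-q_i)^k\prod_{r=1}^k\Big(1-\frac1{\alpha r}\Big)=q_i^{1/\alpha-1}.$$

The optimal shares are proportional to these numbers. So the optimal throughput is $x_i^*=q_i\ell_i/\Sigma$, where $\Sigma=\sum_j\ell_j\le1/h$.

Let $V_i$ count the visits to user $i$ that begin in the window, and let the last visit finish under $q$. The window is covered by these visits and by the rest of the visit in progress at its start. The latter has mean length at most $1/h$, whatever the history. Since $V_j\le V_i+1$, Wald's identity gives

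$$T\le1/h+\Sigma\,(\mathbb E\{V_i\}+1).$$

The counted visits to user $i$ contain $q_i\ell_i\mathbb E\{V_i\}$ successes in expectation, and at most one success falls after the window. Therefore

$$\mathbb E\{\bar X_I\}\ge\Big[1-\frac2{hT}\Big]_+x^*-\frac1T\mathbf 1 .$$

By A1, A2 and (10), the gap is at most $2\phi^{\rm opt}(q)/(hT)+L/T\le3L/T$. ∎

### D. Bounded Success Probabilities

Let all success probabilities lie in $[\varepsilon,1-\varepsilon]$, with $0<\varepsilon<1/2$, so that Theorem 1 applies.

*A sharp threshold.* Take one channel, $n\ge2$, and $\phi(x)=\sum_i\log(1+\beta x_i)$. The optimizer is unique. When it is positive, it is given by

$$p_i^*=\frac1n\Big(1+\frac1\beta\sum_j\Big(\frac1{q_j}-\frac1{q_i}\Big)\Big).$$

Hence (b) holds exactly when $\beta>(n-1)\big(\frac1\varepsilon-\frac1{1-\varepsilon}\big)$. In that range Theorem 4 gives an $\mathcal O(1/T)$ gap. For all other $\beta>0$, every policy has an error floor, even with full feedback.

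*Many channels with per-link fairness.* Take $n=m$, give each link its own reward coordinate, and let $\phi(x)=\sum_{i,j}\log(1+\beta x_{i,j})$. The optimal matrix $P$ of link shares is doubly stochastic. First-order optimality against the uniform matrix gives

$$\sum_{i,j}\frac{1/n}{P_{i,j}+1/(\beta q_{i,j})}\le n^2 .$$

Thus $P_{i,j}\ge n^{-3}-1/(\beta\varepsilon)$. If $\beta>n^3/\varepsilon$, Birkhoff's theorem expresses $P$ as a mixture that gives uniformly positive weight to every permutation. Condition (b) holds, so this multi-channel problem admits perfect adaptation.

## VIII. Conclusions

This paper determines when a scheduler can be exactly optimal in steady state and still recover from every change in a time that does not depend on the past. When state probabilities are bounded away from zero, the answer depends only on the supports of the optimal allocations and on how small their weights can be. Extra feedback does not change it. Whenever perfect adaptation is possible in the settings studied, the rate $\sqrt{\log(T)/T}$ is attainable on all windows at once, and it is the best rate that holds in general.

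The constants in Algorithms 1 and 2 are large and have not been optimized. Their best dependence on the size of the network remains open, as does a characterization for general action sets when state probabilities may vanish.
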